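# Fair PCA against All Classifiers: Statistical and Algorithmic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair PCA seeks an informative projection under which the sensitive groups have the same distribution. Existing global guarantees concern the first two moments, which can match while the projection reveals the sensitive attribute exactly. We show that distribution matching itself is learnable in polynomial time. Let the features be strongly log-concave, and let the attribute depend on them arbitrarily. Suppose that deleting some unknown $m$ directions would make the features independent of the attribute. Our algorithm deletes $O(\kappa m\log(1/\varepsilon_{\rm f}))$ directions from $k$-dimensional PCA, gives up a further $\varepsilon_{\rm o}$ of variance per component, and leaves no predictor able to explain more than an $\varepsilon_{\rm f}$ fraction of the attribute's variance. Here $\kappa$ is a condition number, capped at $4/\varepsilon_{\rm o}$. The algorithm uses $k^{O(\log(1/\varepsilon_{\rm f})/\varepsilon_{\rm o})}$ labelled samples. Already for Gaussian features, this exponent is optimal up to a constant, and so is the factor $\log(1/\varepsilon_{\rm f})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A streaming variant needs only $O(dk)$ memory and, at fixed accuracy, deletes $O(m\log k)$ directions.

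## 1 Introduction

A representation is often released before anyone knows which classifiers will be trained on it. It guarantees demographic parity for all of them exactly when its distribution is the same in each sensitive group. Fair PCA pursues this goal with linear projections (Olfat and Aswani, 2019; Lee et al., 2022; Kleindessner et al., 2023).

Lee, Cho, Yun and Yun (2023) gave the subject a statistical framework, called *probably approximately fair and optimal* (PAFO) learnability, together with a streaming algorithm. Their "Null It Out" formulation deletes the difference of the group means and the leading eigenvectors of the difference of second moments.

Two moments do not determine a distribution. If $x$ is standard Gaussian and $a=\mathbf 1[x_1x_2x_3>0]$, the groups have equal means and covariances, although $x$ determines $a$. Deleting $x_1$ would give exact independence, but these moments do not point to it.

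This leaves two problems. Statistically, comparing general distributions in total variation suffers from the curse of dimensionality. Algorithmically, the directions to delete may be numerous and visible only through high-order interactions. Our contributions are the following.

- We strengthen PAFO-learnability so that fairness holds against every downstream classifier (Section 3).
- We give a polynomial-time algorithm, *Probe, Mix and Null* (PMN), which deletes a dimension-free multiple of the necessary number of directions. It needs no eigengap and no model for the attribute, and it tolerates attributes that can be erased only approximately (Section 4, Theorem 1).
- We obtain fairness against all classifiers within the $O(dk)$ memory budget of fair streaming PCA (Theorem 2).
- We prove matching lower bounds on the sample exponent of PMN and on its logarithmic approximation factor (Section 6).

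## 2 Preliminaries

**Notation.** $\mathrm{St}(d,n)$ is the set of $d\times n$ matrices with orthonormal columns. For a subspace $U$, the matrices $\Pi_U$ and $\Pi_U^\perp$ project onto $U$ and $U^\perp$. The gradient, Hessian and Laplacian along $U$ are $\nabla_U$, $\nabla_U^2$ and $\Delta_U$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm of a random variable. $\mathcal P_D$ is the space of polynomials of degree at most $D$. The vector $\xi$ is always an independent standard Gaussian. The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants.

**Setup.** We observe i.i.d. pairs $(x,a)\in\mathbb R^d\times\{0,1\}$ with $\mathbb Ex=0$, $\mathrm{Cov}(x)=\Sigma$ and $p=\mathbb P(a=1)\in[p_{\min},1-p_{\min}]$. Write $y=(a-p)/\sqrt{p(1-p)}$.

**PCA.** Fix a target dimension $k\le d$. A *dithered projection* is a pair $(V,t)$ with $V\in\mathrm{St}(d,n)$, $n\le k$ and $t\ge0$. It releases
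$$z=V^\top x+\sqrt t\,\xi ,$$
which does not require knowing $a$. Its reconstruction error $\mathbb E|x-Vz|^2$ exceeds that of vanilla $k$-PCA by
$$\mathrm{Loss}(V,t)=\sum_{i\le k}\lambda_i(\Sigma)-\mathrm{tr}(V^\top\Sigma V)+nt .$$
Both deleted directions and added noise are charged.

**Fair PCA.** We measure unfairness by the fraction of the variance of $a$ that the best predictor explains:
$$\mathrm{Leak}(z)=\|\mathbb E[y\mid z]\|^2\in[0,1].$$
Deleting coordinates or adding noise cannot increase it. If $Q_0,Q_1,Q$ are the group laws and the pooled law of $z$, then $\mathbb E[y\mid z]=\sqrt{p(1-p)}\,d(Q_1-Q_0)/dQ$. Consequently
$$\tfrac12\mathrm{Leak}(z)\le \mathrm{TV}(Q_0,Q_1)\le\sqrt{\frac{\mathrm{Leak}(z)}{4p(1-p)}} .$$
The middle term is the largest demographic parity gap of any classifier on $z$.

## 3 Statistical Viewpoint: PAFO-Learnability against All Classifiers

We keep the idea of an $m$-dimensional unfair subspace, but define it through independence.

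**Definition 1 (Erasability).** The pair $(x,a)$ is *$(m,\beta)$-erasable* if some subspace $U_\star$ of dimension at most $m$ satisfies $\mathrm{Leak}(\Pi_{U_\star}^\perp x)\le\beta$.

The attribute may still depend on all $d$ coordinates. For example, if $x$ is standard Gaussian and $y=\mathrm{sign}(x_1)G(x_2,\dots,x_d)$, the pair is $(1,0)$-erasable for every $\pm1$-valued function $G$.

**Definition 2 (Strong PAFO learner).** A *strong PAFO learner* with parameters $(\varepsilon_{\rm o},\varepsilon_{\rm f},\delta)$ returns, with probability at least $1-\delta$, a dithered projection satisfying
$$\mathrm{Leak}(z)\le\varepsilon_{\rm f},\qquad \mathrm{Loss}(V,t)\le\varepsilon_{\rm o}k .$$

The benchmark is vanilla PCA, which explains at least as much variance as any fair projection. Unlike Lee et al. (2023), we allow noise and measure $\varepsilon_{\rm o}$ per component. Theorem 3 shows that this scale is forced, since a loss of $o(k)$ requires superpolynomially many samples.

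Throughout, $\varepsilon_{\rm o},\varepsilon_{\rm f}\in(0,1/2)$, $1\le m\le k$, and
$$r=\varepsilon_{\rm o}^{-1}\log(1/\varepsilon_{\rm f}).$$

## 4 Algorithmic Viewpoint: Nulling Out All Moments

Both algorithms run ordinary streaming PCA first and enforce fairness afterwards. The number of labelled samples therefore does not depend on $d$.

### 4.1 Our Algorithm: Probe, Mix and Null (PMN)

Let $\kappa_0\in[1,\infty]$ be the smoothness parameter in Assumption 1 below, and set
$$t_0=\frac{\varepsilon_{\rm o}}4,\qquad \kappa=\min\{\kappa_0,1/t_0\},\qquad J=\lceil\log_2(1/\varepsilon_{\rm f})\rceil,\qquad t_j=\Big(1+\frac jJ\Big)t_0,$$
$$D=\lceil 7J/t_0\rceil,\qquad L=\lceil D/t_0\rceil,\qquad \ell=\lceil m/L\rceil .$$

**Algorithm 1: PMN**

1. Compute $V\in\mathrm{St}(d,k)$ with $\mathrm{Loss}(V,0)\le\varepsilon_{\rm o}k/4$ (Lemma 3).
2. For each stage $j=0,\dots,J-1$, read $N$ fresh samples and form $z=V^\top x+\sqrt{t_j}\,\xi$ for each. Let $\widehat{\mathbb E}$ be the average over them. Repeat the following round $\lceil C_1\kappa L\rceil$ times, where $C_1$ is a large absolute constant. If fewer than $\ell L$ dimensions remain at the start of a round, return the empty projection.
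   - **Probe.** Fit $\hat h\in\mathcal P_D$ to predict $a$ from $z$ by least squares. Let $e_1,\dots,e_{\ell L}$ be leading orthonormal eigenvectors of $\widehat{\mathbb E}[\nabla\hat h\nabla\hat h^\top]$.
   - **Mix.** Split their indices into groups $B_1,\dots,B_\ell$ of size $L$. For signs $\sigma_i$, let $U$ be spanned by the $\ell$ vectors $L^{-1/2}\sum_{i\in B_s}\sigma_ie_i$. Choose signs for which $\widehat{\mathbb E}|\nabla_U^2\hat h|^2$ is at most its average over all signs.
   - **Null.** Restrict $V$ and the samples to $U^\perp$.
3. Return $(V,t_J)$.

The quantity in the Mix step is a quartic polynomial in the signs, so the method of conditional expectations finds them efficiently. Every step uses only empirical moments of $(z,a)$ of degree at most $2D$, which can be accumulated in one pass.

### 4.2 A Variant with $O(dk)$ Memory

Storing a polynomial probe takes $k^{O(r)}$ memory. The variant replaces the probe by a single $k\times k$ matrix. Let $T=8k^2$ and $K(s)=(e^{s/T}-1)/s$, with $K(0)=1/T$. The parameters $J'=O(r^2\log k)$ and $N'$ are fixed in Appendix B.5.

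**Algorithm 2: Streaming nulling**

1. Compute $W\in\mathrm{St}(d,k)$ with $\mathrm{Loss}(W,0)\le\varepsilon_{\rm o}k/4$. Write $u=W^\top x$ and set $P=I_k$.
2. Repeat $J'$ times. Over $N'$ fresh quadruples of samples, average the symmetric part of
$$(a_1-a_2)(a_3-a_4)\,K(u_1^\top Pu_3)\,Pu_1u_3^\top P .\tag{1}$$
Delete from $P$ the top $m$ eigenvectors of this average within the range of $P$, or the whole range if it is smaller.
3. Return an orthonormal basis $V$ of the range of $WP$, with $t=\varepsilon_{\rm o}/2$.

Let $f$ and $S$ be the group differences of the first and second moments of $Pu$. The expectation of (1) is proportional to
$$\frac{ff^\top}{T}+\frac{S^2}{2T^2}+\cdots .$$
The directions deleted by Lee et al. (2023) are the leading eigenvectors of the first two terms. Algorithm 2 uses the whole series and iterates.

## 5 PMN is a Strong PAFO-Learning Algorithm

All proofs are in Appendix B. Our distributional assumption concerns only the pooled features.

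**Assumption 1.** The vector $x$ is *1-strongly log-concave*: it has a density $e^{-\psi}$ with $\psi-|x|^2/2$ convex. If $\kappa_0<\infty$, we also assume that $\kappa_0|x|^2/2-\psi$ is convex. Taking $\kappa_0=\infty$ imposes no smoothness.

The first lemma converts control of low-degree probes into control of all predictors. It rests on the heat-flow identities of Klartag and Putterman (2023). The Gaussian rate in part (b) was announced by Bizeul and Klartag; see arXiv:2612.44755 and Appendix H of arXiv:2612.27425. We claim no novelty for this lemma, and include a proof because we need both forms.

**Lemma 1 (Noise).** Let $X$ be 1-strongly log-concave, let $g$ have polynomial growth, and put $\varphi(s)=\|\mathbb E[g(X)\mid X+\sqrt s\,\xi]\|^2$.

(a) For $0<t<T$ and $\theta=\log(1+t)/\log(1+T)$, we have $\varphi(t)\le\|g\|^{2(1-\theta)}\varphi(T)^\theta$.

(b) If $g(X)$ is orthogonal to $\mathcal P_D$, then $\varphi(t)\le(1+t)^{-(D+1)}\|g\|^2$.

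The next lemma is the main new ingredient. For a function $h(z)$ and a subspace $U$, define
$$R_U(h)=\big\|h-\mathbb E[h\mid\Pi_U^\perp z]\big\|^2,\qquad I_U(h)=\mathbb E|\nabla_Uh|^2,\qquad H_U(h)=\mathbb E|\nabla_U^2h|^2 .$$
Deleting $U$ destroys $R_U(h)$ of the probe's variance, whereas an eigenvector computation maximizes $I_U(h)$. The Poincaré inequality bounds $R_U$ from above by a multiple of $I_U$, but we need the reverse. The reverse fails by a factor $D$ for a degree-$D$ Hermite polynomial in one Gaussian variable. Mixing directions removes this factor.

**Lemma 2 (Mixing).** Let $z=X+\sqrt t\,\xi$ have density $e^{-\psi}$ with $\frac12I\preceq\nabla^2\psi\preceq\kappa I$, where $\kappa\ge1$. Let $h\in\mathcal P_D$ and $L\ge D/t$.

(a) Every subspace $U$ satisfies $I_U(h)^2\le R_U(h)\big(H_U(h)+\kappa I_U(h)\big)$.

(b) Let $E$ be spanned by orthonormal vectors $e_1,\dots,e_{\ell L}$, and form $U$ as in the Mix step with uniformly random signs. Then $\mathbb E_\sigma H_U(h)\le18\kappa I_E(h)/L$.

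Put $k_0=\max\{Cr^4,1/p_{\min}\}$.

**Theorem 1.** Suppose Assumption 1 holds, $k\ge k_0$, and $(x,a)$ is $(m,\beta)$-erasable. With probability at least $1-\delta$, PMN returns $(V,t)$ with
$$\mathrm{Leak}(z)\le\max\{\varepsilon_{\rm f},128\beta\},\qquad \mathrm{Loss}(V,t)\le C\kappa\,m\log(1/\varepsilon_{\rm f})+\varepsilon_{\rm o}k .$$
It makes one pass over $\mathrm{poly}(d,1/\varepsilon_{\rm o},1/\delta)$ unlabelled samples and $k^{O(r)}/\delta$ labelled samples. Its running time is $\mathrm{poly}(d,k^r,1/\delta)$, and it stores $O(dk)+k^{O(r)}$ numbers.

**Theorem 2.** Suppose Assumption 1 holds, $k\ge k_0$, and $(x,a)$ is $(m,0)$-erasable. With the same sample and time bounds, and storing $O(dk)$ numbers, Algorithm 2 achieves
$$\mathrm{Leak}(z)\le\varepsilon_{\rm f},\qquad \mathrm{Loss}(V,t)\le Cmr^2\log k+\varepsilon_{\rm o}k$$
with probability at least $1-\delta$.

The exponent in these bounds does not depend on $m$. At fixed accuracy, PMN is therefore a polynomial-time strong PAFO learner for $(m,\varepsilon_{\rm f}/128)$-erasable data even when $m$ is a small constant fraction of $k$. Algorithm 2 is a streaming strong PAFO learner for $(m,0)$-erasable data when $m=o(k/\log k)$.

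For $k=d$ and standard Gaussian features, the loss of a noiseless projection equals the number of deleted directions. Theorem 1 then approximates the best exactly fair projection within a factor $O(\log(1/\varepsilon_{\rm f}))$, up to the additive term $\varepsilon_{\rm o}k$.

## 6 The Exponent and the Logarithmic Factor are Optimal

Both lower bounds hold for $x\sim\mathcal N(0,I_d)$, $k=d$ and $p=1/2$, where $\kappa=1$. They apply to every learner that outputs a dithered projection, including those with $t=0$. Below, $\varepsilon_0>0$ is a small absolute constant.

**Theorem 3 (Samples).** Fix $\varepsilon_{\rm o}\le1/100$ and $\varepsilon_{\rm f}\le\varepsilon_0$, and let $k$ be sufficiently large. A learner that achieves $\mathrm{Leak}\le\varepsilon_{\rm f}$ and $\mathrm{Loss}\le\varepsilon_{\rm o}k$ with probability at least $1/2$ on every $(1,0)$-erasable instance needs at least $k^{cr}$ labelled samples.

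**Theorem 4 (Computation).** For every $\varepsilon_{\rm f}\le\varepsilon_0$ there is $\varepsilon_{\rm o}>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time learner, given $m$, achieves
$$\mathrm{Leak}\le\varepsilon_{\rm f},\qquad \mathrm{Loss}\le c\,m\log(1/\varepsilon_{\rm f})+\varepsilon_{\rm o}k$$
with probability at least $1/2$ on every $(m,0)$-erasable instance.

Thus the labelled sample complexity of strong PAFO learning is $k^{\Theta(\log(1/\varepsilon_{\rm f})/\varepsilon_{\rm o})}$, even with a single unfair direction. The logarithmic factor is a computational cost, since each instance in Theorem 4 has an exactly fair projection of loss at most $m$.

## 7 Other Related Works

**Fair PCA and concept erasure.** Kleindessner et al. (2023) start from the goal of independence and show that mean matching attains it for Gaussian groups with a shared covariance. Olfat and Aswani (2019) relax mean and covariance constraints to a semidefinite program. Lee et al. (2022) constrain a kernel discrepancy and prove local optimization guarantees. LEACE (Belrose et al., 2023) solves erasure against linear predictors. Repeatedly fitting a linear probe and deleting its direction is due to Ravfogel et al. (2020), and Iskander et al. (2023) use gradients of nonlinear probes to build a nonlinear eraser. To our knowledge, no earlier polynomial-time method has an approximation guarantee against all classifiers for an arbitrary attribute.

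**Certified representations.** Gitiaux and Rangwala (2021) proposed adding Gaussian noise to certify demographic parity from finite samples. Their bound depends on a $\chi^2$-information between features and representation, which can be exponential in $k$ at our noise level.

**Techniques.** Gradient outer products and Poincaré inequalities underlie the method of active subspaces (Constantine et al., 2014). That method retains the influential directions; deleting them efficiently requires the reverse inequality of Lemma 2. The potential behind Algorithm 2 is a maximum mean discrepancy (Gretton et al., 2012). Theorem 4 adapts the set-cover gadget of Lund and Yannakakis (1994), with random coefficients added to handle arbitrary subspaces.

## 8 Conclusion

For strongly log-concave features, nulling out directions and adding a little noise protects against every classifier, in polynomial time and also in the streaming model. We determined the order of the optimal sample exponent and, for well-conditioned features, of the best approximation factor achievable in polynomial time.

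# Appendix

## A Limitations and Future Directions

Assumption 1 excludes discrete features and well-separated mixtures, and is incomparable with the assumptions of Lee et al. (2023). We do not know whether the factor $\kappa$ is necessary, whether noise can always be replaced by further deletions, or whether the guarantee of Theorem 1 is attainable with $O(dk)$ memory. We report no experiments. By Theorem 3, high accuracy is expensive in the worst case.

## B Proofs

### B.1 Standard Facts

We use the following properties of a centered, 1-strongly log-concave vector $X\in\mathbb R^n$; see Saumard and Wellner (2014) for background.

**(F1)** Its marginals are 1-strongly log-concave, $\mathrm{Cov}(X)\preceq I$, and $\mathbb Ee^{\langle v,X\rangle}\le e^{|v|^2/2}$. Integrating over $v\sim\mathcal N(0,I/(2n))$ gives $\mathbb Ee^{|X|^2/(4n)}\le2$. Hence $\mathbb E|X|^{2j}\le2\,j!\,(4n)^j$.

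**(F2)** Under Assumption 1 and for $t>0$, the potential $\psi_t$ of $V^\top x+\sqrt t\,\xi$ is smooth and satisfies
$$(1+t)^{-1}I\preceq\nabla^2\psi_t\preceq\min\{\kappa_0,1/t\}I .$$
The lower bound follows from Prékopa's theorem. The upper bound holds because integrals of log-convex functions are log-convex. The Poincaré inequality on each fibre parallel to $U$ then gives $R_U(h)\le(1+t)I_U(h)$.

**(F3)** Under any log-concave law, $\|q\|_{L^4}\le C^D\|q\|$ for all $q\in\mathcal P_D$. This is Bourgain's inequality; see Bizeul and Klartag (2025, Proposition 2.3).

We also need a gap-free form of the noisy power method (Hardt and Price, 2014).

**Lemma 3.** Under Assumption 1, one pass over $\mathrm{poly}(d,1/\varepsilon,1/\delta)$ samples with $O(dk)$ memory finds $W\in\mathrm{St}(d,k)$ with $\mathrm{Loss}(W,0)\le\varepsilon k$, with probability at least $1-\delta$.

*Proof.* We choose the columns in order. Let $A$ be the compression of $\Sigma$ to the complement of the first $i-1$ columns. Its top eigenvalue $\lambda\le1$ is at least $\lambda_i(\Sigma)$, so it suffices to find a unit vector with Rayleigh quotient at least $\lambda-\varepsilon$. We may assume $\lambda>\varepsilon$.

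A random unit vector has overlap at least $\alpha=c\delta/(k\sqrt d)$ with a top eigenvector, except with probability $\delta/(2k)$. Iterate $v\leftarrow w/|w|$, where $w$ estimates $Av$ within $c\varepsilon^2\alpha$. By (F1) and Chebyshev's inequality, polynomially many fresh samples per iteration suffice. Keep the vector $w/|w|$ from the iteration with the largest $|w|$.

While $|w|\le\lambda-\varepsilon/2$, the overlap grows by a factor of at least $(\lambda-\varepsilon/4)/(\lambda-\varepsilon/2)\ge1+\varepsilon/4$. So within $O(\varepsilon^{-1}\log(1/\alpha))$ iterations some $|w|$ exceeds $\lambda-\varepsilon/2$. By Jensen's inequality, the Rayleigh quotient of $Av$ is at least $|Av|$. Replacing $Av$ by $w$ changes both quantities by $O(c\varepsilon)$. ∎

### B.2 Proof of Lemma 1 – The Effect of Noise

We may assume that $X$ is centered and $\|g\|>0$. Then $\varphi>0$, because Gaussian convolution is injective. Let $g_s$ be the conditional expectation defining $\varphi(s)$, and let $e^{-\psi_s}$ be the density of $X+\sqrt s\,\xi$. Put $\mathcal E=\mathbb E|\nabla g_s|^2$ and $\mathcal L=\Delta-\nabla\psi_s\cdot\nabla$.

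Klartag and Putterman (2023, Proposition 2.3 and equations (32)–(33)) show that
$$\varphi'=-\mathcal E,\qquad \mathcal E'=-\|\mathcal Lg_s\|^2-\mathbb E\langle\nabla^2\psi_s\nabla g_s,\nabla g_s\rangle .$$
Their growth hypothesis holds because $g$ grows polynomially and the density of $X$ has Gaussian decay.

Cauchy–Schwarz gives $\mathcal E^2\le\varphi\|\mathcal Lg_s\|^2$. Together with (F2), this yields $(\mathcal E/\varphi)'\le-(\mathcal E/\varphi)/(1+s)$. Thus $(1+s)\mathcal E/\varphi$ is nonincreasing, which says that $\log\varphi$ is convex in $\log(1+s)$. Since $\varphi(s)\le\|g\|^2$ for all $s>0$, part (a) follows.

Let $\gamma_T$ be the density of $\mathcal N(0,TI_n)$. Jensen's inequality gives $e^{-\psi_T}\ge e^{-n/(2T)}\gamma_T$. Also,
$$\int\frac{\gamma_T(z-u)\gamma_T(z-u')}{\gamma_T(z)}\,dz=e^{\langle u,u'\rangle/T}.$$
Therefore, for $T>4n$,
$$\varphi(T)\le e^{n/(2T)}\sum_{j\ge0}\frac{|\mathbb E[g(X)X^{\otimes j}]|^2}{j!\,T^j}.\tag{2}$$
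By (F1), the $j$-th summand is at most $2\|g\|^2(4n/T)^j$. In case (b) the summands with $j\le D$ vanish, so $\varphi(T)=O(T^{-(D+1)})$ as $T\to\infty$. Letting $T\to\infty$ in (a) proves (b). ∎

### B.3 Proof of Lemma 2 – Reversing the Poincaré Inequality

All integrations by parts below are valid because $h$ is a polynomial and $\psi$ is strongly convex with bounded Hessian.

Let $\mathcal L_Uh=\Delta_Uh-\nabla_U\psi\cdot\nabla_Uh$. Integration by parts and Bochner's identity on each fibre give
$$\mathbb E[\mathcal L_Uh\mid\Pi_U^\perp z]=0,\qquad -\mathbb E[h\,\mathcal L_Uh]=I_U,$$
$$\|\mathcal L_Uh\|^2=H_U+\mathbb E\langle\nabla^2\psi\,\nabla_Uh,\nabla_Uh\rangle\le H_U+\kappa I_U.\tag{3}$$
Hence $I_U=-\mathbb E[(h-\mathbb E[h\mid\Pi_U^\perp z])\mathcal L_Uh]$, and Cauchy–Schwarz proves (a).

For (b), first condition on $X$. The Hermite expansion in $\xi$ gives $\mathbb E|\nabla q|^2\le(D/t)\|q\|^2$ for $q\in\mathcal P_D$. Applying this to the derivatives of $h$ along $E$ yields
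$$H_E\le L\,I_E.\tag{4}$$

Next let $B$ be the span of one group, so that $\dim B=L$, and let $F=\nabla_Bh$. Integration by parts gives
$$\mathbb E|\nabla_B\psi|^2|F|^2=\mathbb E[\Delta_B\psi\,|F|^2]+\mathbb E[\nabla_B\psi\cdot\nabla_B|F|^2]\le\kappa LI_B+\tfrac12\mathbb E|\nabla_B\psi|^2|F|^2+2H_B .$$
So the left side is at most $2\kappa LI_B+4H_B$. Since $\Delta_Bh=\mathcal L_Bh+\nabla_B\psi\cdot F$, inequality (3) gives
$$\|\Delta_Bh\|^2\le10H_B+6\kappa LI_B.\tag{5}$$

Finally, let $A$ be a symmetric matrix on $E$, and let $u_1,\dots,u_\ell$ be the mixed vectors. Averaging over the signs,
$$\mathbb E_\sigma(u_s^\top Au_{s'})^2=\frac{|A_{B_sB_{s'}}|^2}{L^2}\quad(s\ne s'),\qquad \mathbb E_\sigma(u_s^\top Au_s)^2\le\frac{(\mathrm{tr}A_{B_sB_s})^2+2|A_{B_sB_s}|^2}{L^2}.$$
Take $A=\nabla_E^2h(z)$, sum over $s,s'$, and average over $z$. Applying (5) and then (4),
$$\mathbb E_\sigma H_U\le\frac{12H_E+6\kappa LI_E}{L^2}\le\frac{18\kappa I_E}{L}.\qquad∎$$

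### B.4 Proof of Theorem 1 – Guarantee for PMN

An affine change of the regression target does not affect the chosen subspaces, so we analyse the algorithm with target $y$.

**Step 1: sampling.** Fix a stage and condition on the past. Let $\zeta=c_0\sqrt{\varepsilon_{\rm f}/(\kappa L)}$ for a small absolute constant $c_0$. Take an orthonormal basis of $\mathcal P_D$ under the law of $z$ at the start of the stage. Its size is $n_D\le(k+1)^D$.

By (F3), the empirical Gram matrix has expected squared Frobenius error at most $n_D^2C^{4D}/N$. The vector of empirical correlations with $y$ has expected squared error at most $n_D/(p_{\min}N)$. Thus $N=k^{O(r)}/\delta$ ensures, with probability at least $1-\delta/(2J)$, that
$$|(\widehat{\mathbb E}-\mathbb E)qq'|\le\zeta\|q\|\|q'\|,\qquad |(\widehat{\mathbb E}-\mathbb E)yq|\le\zeta\|q\|\qquad\text{for all }q,q'\in\mathcal P_D.\tag{6}$$

A polynomial on a subspace is also a polynomial on the whole space. Hence (6) covers every round of the stage, despite the adaptive deletions. In particular, the empirical quantities $\widehat I_U(\hat h)$ and $\widehat H_U(\hat h)$ are within a factor 2 of their population values for every $U$.

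Let $h$ be the population projection of $y$ onto $\mathcal P_D$ in the current coordinates, and put $q=\hat h-h$. The normal equations and (6) give
$$\tfrac12\|q\|^2\le\widehat{\mathbb E}q^2=\widehat{\mathbb E}[(y-h)q]\le2\zeta\|q\| .$$
So $\|\hat h-h\|\le4\zeta$. Since $\sqrt{R_U}$ is a seminorm dominated by $\|\cdot\|$,
$$\big|\sqrt{R_U(\hat h)}-\sqrt{R_U(h)}\big|\le4\zeta\qquad\text{for every }U.\tag{7}$$

**Step 2: one round.** Let $\lambda=2^{-j}\ge\varepsilon_{\rm f}$. Suppose that stage $j$ starts with $\mathrm{Leak}\le\lambda$ at noise $t_j$, and that $\beta\le\lambda/128$. Consider a round in which $\|h\|^2>\lambda/8$.

The subspace $\{v:Vv\perp U_\star\}$ has codimension at most $m$ in the current coordinates. Let $E_\star$ be its orthogonal complement. Then $\Pi_{E_\star}^\perp z$ is a function of $\Pi_{U_\star}^\perp x$ and independent noise, so its leakage is at most $\beta$. Splitting $h$ into its conditional mean given $\Pi_{E_\star}^\perp z$ and the remainder, we get
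$$\|h\|^2=\mathbb E[yh]\le\sqrt{\lambda R_{E_\star}(h)}+\sqrt\beta\,\|h\| .$$
Since $\sqrt\beta\le\|h\|/4$, it follows that $\sqrt{R_{E_\star}(h)}\ge3\sqrt\lambda/32$. By (7), (F2) and (6), we obtain $\widehat I_{E_\star}(\hat h)\gtrsim\lambda$.

The span $E$ of the leading $\ell L\ge m$ eigenvectors therefore has $\widehat I_E(\hat h)\gtrsim\lambda$. The empirical gradient matrix is diagonal in the $e_i$, so for every choice of signs
$$\widehat I_U(\hat h)=\widehat I_E(\hat h)/L .$$
Lemma 2(b), the choice of signs and (6) now give $H_U(\hat h)\lesssim\kappa I_U(\hat h)$. By Lemma 2(a),
$$R_U(\hat h)\gtrsim I_U(\hat h)/\kappa\gtrsim\lambda/(\kappa L).$$
By (7), the same bound holds for $R_U(h)$ when $c_0$ is small enough.

After $U$ is deleted, the new population probe $h_+$ is the projection of $h$ onto the polynomials of degree at most $D$ in $\Pi_U^\perp z$. Hence
$$\|h_+\|^2=\|h\|^2-\|h-h_+\|^2\le\|h\|^2-R_U(h)\le\|h\|^2-\frac{c\lambda}{\kappa L}.$$

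**Step 3: one stage.** The quantity $\|h\|^2$ starts at most $\lambda$ and never increases during the stage. For large $C_1$, Step 2 shows that the stage ends with $\|h\|^2\le\lambda/8$.

Let $g=\mathbb E[y\mid z]$ at that moment. Then $g-h$ is orthogonal to $\mathcal P_D$ and $\|g-h\|^2\le\lambda$. The next stage adds noise of variance $t_0/J$. We apply Lemma 1(b) to $z/\sqrt2$, which is 1-strongly log-concave. Our choice of $D$ gives $(1+t_0/(2J))^{-(D+1)}\le1/8$, so at noise $t_{j+1}$,
$$\mathrm{Leak}\le\big(\sqrt{\lambda/8}+\sqrt{\lambda/8}\big)^2=\lambda/2 .$$

Initially $\mathrm{Leak}\le1$. If $\beta\le2^{-j}/128$ at every stage, induction gives final leakage at most $2^{-J}\le\varepsilon_{\rm f}$. Otherwise, at the first stage where this fails, the leakage is already at most $2^{-j}<128\beta$, and it never increases afterwards. The empty projection has leakage zero.

**Step 4: loss.** The number of deleted directions is at most
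$$J\lceil C_1\kappa L\rceil\ell+\ell L=O(\kappa J(m+L)).$$
Each costs at most 1 because $\Sigma\preceq I$. For $k\ge k_0$, the term $O(\kappa JL)$ is at most $\varepsilon_{\rm o}k/4$. The initial PCA, run with failure probability $\delta/2$, costs at most $\varepsilon_{\rm o}k/4$. The noise costs at most $kt_J=\varepsilon_{\rm o}k/2$. ∎

### B.5 Proof of Theorem 2 – The Streaming Guarantee

Condition on $W$, computed with failure probability $\delta/2$. For $j\ge1$, let $A_j=\mathbb E[(a-p)u^{\otimes j}]$, a symmetric tensor. Define
$$\Psi_j(P)=\frac{\langle A_j,P^{\otimes j}A_j\rangle}{j!\,T^j},\qquad \Psi(P)=\sum_{j\ge1}\Psi_j(P).$$
By (F1), $\Psi_j\le2(2k)^{-j}$, so $\Psi\le1$. Set
$$\rho=\frac{\log(1/\varepsilon_{\rm f})}{\log(1+t)},\qquad \eta=\frac{p_{\min}}4(1+T)^{-\rho},\qquad D'=\Big\lceil\frac{\log(4/\eta)}{\log(2k)}\Big\rceil,\qquad J'=\lceil D'\log(2/\eta)\rceil .$$
Then $1/\eta=k^{O(r)}$, $D'=O(r)$, $J'=O(r^2\log k)$, and $\sum_{j>D'}\Psi_j\le\eta/4$.

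**A small potential certifies fairness.** Apply (2) to $X=Pu$, viewed in the range of $P$, and to $g=\mathbb E[y\mid X]$. This gives $\varphi(T)\le4\Psi(P)/p_{\min}$. If $\Psi(P)\le\eta$, Lemma 1(a) gives
$$\mathrm{Leak}(z)=\varphi(t)\le(1+T)^{-\rho\theta}=(1+t)^{-\rho}=\varepsilon_{\rm f}.$$

**Each round contracts the potential.** Let $M$ be the expectation of (1). For every projector $Q\preceq P$,
$$\mathrm{tr}(QM)=\sum_{j\ge1}\frac{\langle A_j,(Q\otimes P^{\otimes(j-1)})A_j\rangle}{j!\,T^j}.$$
In particular $M\succeq0$. Since $P$ and $Q$ commute,
$$Q\otimes P^{\otimes(j-1)}\preceq P^{\otimes j}-(P-Q)^{\otimes j}\preceq\sum_{i=1}^jP^{\otimes(i-1)}\otimes Q\otimes P^{\otimes(j-i)}.\tag{8}$$
The left inequality gives $\Psi(P)-\Psi(P-Q)\ge\mathrm{tr}(QM)$.

Let $P-Q_\star$ project onto $\{v\in\mathrm{range}(P):Wv\perp U_\star\}$. Then $Q_\star$ has rank at most $m$. The vector $(P-Q_\star)u$ is independent of $a$, so $(P-Q_\star)^{\otimes j}A_j=0$. The right inequality in (8) and the symmetry of $A_j$ give
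$$\mathrm{tr}(Q_\star M)\ge\sum_j\frac{\Psi_j(P)}j\ge\frac{\Psi(P)-\eta/4}{D'} .$$

The matrix (1) has Frobenius norm at most $e^{(|u_1|^2+|u_3|^2)/T}$, whose second moment is at most 4 by (F1). Thus $N'=k^{O(r)}/\delta$ quadruples estimate $M$ within $\eta/(8mD')$ in every round, with overall probability at least $1-\delta/2$. The deleted projector $Q$ then satisfies $\mathrm{tr}(QM)\ge\mathrm{tr}(Q_\star M)-\eta/(4D')$. Hence
$$\Psi(P-Q)-\eta/2\le(1-1/D')\big(\Psi(P)-\eta/2\big).$$
After $J'$ rounds, $\Psi\le\eta$.

At most $mJ'$ directions are deleted, which gives the loss bound as in Step 4 above. The algorithm stores only $W$, a constant number of $k\times k$ matrices and four samples. ∎

### B.6 Random Polynomial Attributes

Both lower bounds use one construction. Let $x\sim\mathcal N(0,I_d)$ and $k=d$. To an output $(V,t)$ with $n$ columns, associate $P=VV^\top/(1+t)$. Then
$$\mathrm{tr}(I-P)\le d-n+nt=\mathrm{Loss}(V,t).\tag{9}$$

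Put $\tau=\sqrt{2000\,\varepsilon_{\rm f}}$ and $\lambda=\sqrt\tau/20$. Let $\pi$ be a distribution on subsets $\alpha\subseteq[d]$, and write $x^\alpha=\prod_{i\in\alpha}x_i$. With independent standard Gaussian coefficients $\omega_\alpha$, define
$$F(x)=\sum_\alpha\sqrt{\pi(\alpha)}\,\omega_\alpha x^\alpha,\qquad \mathbb E[2a-1\mid x]=\mathrm{clip}_{[-1,1]}(\lambda F(x)),\qquad \mathrm{val}(P)=\mathbb E_{\alpha\sim\pi}\prod_{i\in\alpha}P_{ii}.$$

**Lemma 4.** Fix $q$ and $\varepsilon_{\rm f}\le\varepsilon_0$, and let $d$ be sufficiently large. Suppose that:

- every $\alpha$ in the support of $\pi$ has $|\alpha|\le q$ and $\pi(\alpha)\le d^{-5/2}$;
- $\mathbb E\,3^{|\alpha\cap\alpha'|}\le4$ for independent $\alpha,\alpha'\sim\pi$;
- some set $Z\subseteq[d]$ meets every $\alpha$ in the support exactly once.

Then $p=1/2$ and the instance is $(|Z|,0)$-erasable. With probability at least $0.98$ over $\omega$, every $(V,t)$ with $\mathrm{val}(P)\ge\tau$ has $\mathrm{Leak}>\varepsilon_{\rm f}$.

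*Proof.* Negating the coordinates in $Z$ negates $F$. So $2a-1$ has conditional mean zero given the other coordinates, which proves the first claim.

We have $\mathbb E_\omega\mathbb E_xF^4=3\,\mathbb E\,3^{|\alpha\cap\alpha'|}\le12$. With probability at least $0.99$, therefore, $\|F\|^2\le\|F^2\|\le35$.

Two conditionally independent copies of $x$ given $z$ are jointly Gaussian with cross-covariance $P$. By Wick's formula,
$$\Phi(P):=\|\mathbb E[F\mid z]\|^2=\sum_{|\alpha|=|\alpha'|}\sqrt{\pi(\alpha)\pi(\alpha')}\,\omega_\alpha\omega_{\alpha'}\,\mathrm{per}(P_{\alpha,\alpha'}).$$
The matrix of permanents is a compression of $\bigoplus_{j\le q}P^{\otimes j}$. Thus $\Phi(P)$ is a positive semidefinite quadratic form in $\omega$, with trace at most 1 and operator norm at most $d^{-5/2}$. The lower-tail bound of Laurent and Massart (2000, Lemma 1) gives
$$\mathbb P\big[\Phi(P)\le\mathbb E_\omega\Phi(P)-\tau/10\big]\le\exp(-\tau^2d^{5/2}/400).$$

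In operator norm, $\Phi$ is $q\|F\|^2$-Lipschitz and $\mathbb E_\omega\Phi$ is $q$-Lipschitz. The matrices $P$ have a net of radius $\tau/(400q)$ and size $\exp(O_{q,\tau}(d^2))$. By a union bound, with overall probability at least $0.98$ we have both $\|F^2\|\le35$ and $\Phi(P)\ge\mathbb E_\omega\Phi(P)-0.19\tau$ for all $P$.

The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963). Hence $\mathbb E_\omega\Phi(P)\ge\mathrm{val}(P)$. Finally, $|\mathrm{clip}(s)-s|\le s^2/4$. If $\mathrm{val}(P)\ge\tau$, then
$$\sqrt{\mathrm{Leak}}\ge\lambda\sqrt{0.81\tau}-9\lambda^2=0.0225\,\tau>\sqrt{\varepsilon_{\rm f}}.\qquad∎$$

### B.7 Proof of Theorem 3 – The Sample Exponent

Split $[d]$ into sets $A$ and $B$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let
$$s=\Big\lfloor\frac{\log(1/(3\tau))}{3\varepsilon_{\rm o}}\Big\rfloor .$$
For small $\varepsilon_0$, we have $s\ge3$ and $s\gtrsim r$. Choose $i_\star\in A$ uniformly. Let $\pi$ be uniform on the sets consisting of $i_\star$ and $s$ elements of $B$. There are $n_s=\binom{|B|}s$ such sets. For large $d$, Lemma 4 applies with $Z=\{i_\star\}$.

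**A successful learner must locate $i_\star$.** Suppose $\mathrm{Loss}\le\varepsilon_{\rm o}d$. By (9), the average of $P_{ii}$ over $B$ is at least $1-2\varepsilon_{\rm o}$, and at most a $5\varepsilon_{\rm o}\le0.05$ fraction of $i\in A$ have $P_{ii}<1/2$. If $P_{i_\star i_\star}\ge1/2$, then comparing sampling with and without replacement gives
$$\mathrm{val}(P)\ge\tfrac12\big((1-2\varepsilon_{\rm o})^s-s^2/|B|\big)\ge\tfrac13e^{-3\varepsilon_{\rm o}s}\ge\tau .$$
On the event of Lemma 4, success therefore requires $P_{i_\star i_\star}<1/2$.

**Few samples reveal almost nothing about $i_\star$.** Write $F=x_{i_\star}G(x_B)$. Given the features of $N$ labelled samples, the $N$ values of $G$ are jointly Gaussian. Their correlation matrix $\Gamma$ is the Gram matrix of the normalized vectors $(x^\alpha)_{\alpha\subseteq B,|\alpha|=s}$. By sign and permutation symmetry, each normalized vector has second-moment matrix $I/n_s$. Hence $\mathbb E|\Gamma-I|^2\le N^2/n_s$.

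We have $\mathrm{TV}(\mathcal N(0,\Gamma),\mathcal N(0,I))\le2|\Gamma-I|$. This follows from Pinsker's inequality when $|\Gamma-I|\le1/2$, and is trivial otherwise. If the values of $G$ were independent, the labels would be uniform and independent of the features and of $i_\star$.

So for $N\le\sqrt{n_s}/100$, the joint law of $i_\star$ and the data is within $0.02$ in total variation of one in which they are independent. Unlabelled samples carry no information. The average success probability is at most $0.05+0.02+0.02<1/2$. Since $\sqrt{n_s}/100\ge d^{cr}$ for large $d$, the theorem follows. ∎

### B.8 Proof of Theorem 4 – Hardness of Approximation

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a biregular bipartite graph with a map $\rho_e:\Lambda\to\Lambda$ on each edge $e=(u,v)$. A labelling satisfies $e$ if $\rho_e$ maps the label of $u$ to the label of $v$. For every $\gamma>0$ there is an alphabet $\Lambda$ for which it is NP-hard to distinguish satisfiable instances from those where every labelling satisfies at most a $\gamma$ fraction of the edges.

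Duplicating vertices preserves the optimal value, so we may assume that the two sides have equal size. Let $n$ be the total number of vertices.

**Construction.** Put
$$b=\frac{\log_2(1/\tau)-1}{8},\qquad \gamma=\frac1{64b^2},\qquad s=(3n|\Lambda|)^5 .$$
For small $\varepsilon_0$, we have $b-1\ge c\log(1/\varepsilon_{\rm f})$. Give each vertex–label pair three blocks of $s$ coordinates, so that $d=3sn|\Lambda|$. Set $m=sn$ and $\varepsilon_{\rm o}=1/(3|\Lambda|)$, so that $\varepsilon_{\rm o}d=m$.

To draw $\alpha\sim\pi$, choose an edge $e=(u,v)$ and a subset $Y\subseteq\Lambda$ uniformly, and form the nonempty set
$$\mathcal H=\{(u,\sigma):\rho_e(\sigma)\in Y\}\cup\{(v,\sigma):\sigma\notin Y\}.$$
Then take one uniform coordinate from each block of each pair in $\mathcal H$. We have $|\alpha|\le q=6|\Lambda|$ and $\pi(\alpha)\le s^{-3}=d^{-5/2}$. Two independent draws intersect with probability at most $q/s$. Thus the first two conditions of Lemma 4 hold for large $n$.

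The polynomial $F$ has polynomially many terms. We can therefore draw $\omega$ and generate samples in polynomial time, to any polynomial number of bits. Run the learner for its allotted time, and accept if its output satisfies
$$\mathrm{tr}(I-P)\le bm\qquad\text{and}\qquad\mathrm{val}(P)<\tau.\tag{10}$$
Both quantities are computable in polynomial time.

**Completeness.** A satisfying labelling contributes exactly one pair to each $\mathcal H$. Let $Z$ be the union of the first blocks of its $n$ pairs. Then $|Z|=m$ and Lemma 4 applies. A successful learner has $\mathrm{Loss}\le(b-1)m+m$ and $\mathrm{Leak}\le\varepsilon_{\rm f}$. By (9) and Lemma 4, condition (10) holds with probability at least $0.48$.

**Soundness.** Suppose every labelling satisfies at most a $\gamma$ fraction of the edges, and that $\mathrm{tr}(I-P)\le bm$. For each vertex–label pair, let $w_{v,\sigma}\in[0,1]$ be the product, over its three blocks, of the average diagonal entry of $P$ in the block. Then
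$$\sum_{v,\sigma}(1-w_{v,\sigma})\le\mathrm{tr}(I-P)/s\le bn .$$
Put $\sigma$ on the list of $v$ independently with probability $1-w_{v,\sigma}$. Then $\mathrm{val}(P)$ is the probability that $\mathcal H$ contains no listed pair.

The two lists on a uniform edge have expected total size at most $2b$. Their total size is thus at most $8b$ with probability at least $3/4$. For any fixed lists, at most a $16b^2\gamma=1/4$ fraction of the edges have total size at most $8b$ and contain a satisfying pair of labels. Otherwise, choosing a random label from each list would satisfy more than a $\gamma$ fraction in expectation.

So with probability at least $1/2$, the sets $\rho_e(\mathrm{list}(u))$ and $\mathrm{list}(v)$ are disjoint and have total size at most $8b$. The set $Y$ then avoids the first and contains the second with probability at least $2^{-8b}$, and in that case $\mathcal H$ contains no listed pair. Therefore $\mathrm{val}(P)\ge2^{-8b-1}=\tau$, and (10) fails.

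Repeating the test decides Label Cover in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
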